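\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{natbib}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\begin{trivlist}\item[]\textit{Proof.}}
{\hfill$\Box$\end{trivlist}}

\begin{document}
\title{A decoupling proof for log-mean linear models of marginal independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small
This paper gives a short proof of the theorem of Roverato, Lupparelli and La Rocca that characterizes marginal independence of binary variables, and hence bidirected graph models, by vanishing log-mean linear interactions. A one-line identity shows that making blocks of variables independent, while keeping their margins, deletes the interactions between blocks and preserves all the others. The three conditions of the theorem then express a single equality of distributions in three parameterizations. The proof uses no induction, needs no separate argument for the converse implications, and treats any number of blocks at once.
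\end{abstract}

\section{Introduction}

Marginal independence is a non-linear restriction on a probability table, and models defined by such restrictions are easier to handle in coordinates that make them linear. The main examples are the covariance graph, or bidirected graph, models of \citet{cw} and \citet{ric}. For binary data, \citet{rll} showed that the log-mean linear parameter provides such coordinates. Their Theorem~1 states that three conditions on two subvectors are equivalent: independence, factorization of the mean parameter, and vanishing of the interactions that involve both subvectors. Their Theorem~2 concludes that a bidirected graph model is obtained by setting to zero the interactions of the disconnected sets.

The original proof links the first condition to the second by induction on the number of zeros in a cell, following \citet{dr}. It links the second to the third by a lemma on alternating sums and another induction. A further argument passes from two subvectors to several. The extensions by \citet{rov13} and \citet{lr} take the theorem as their starting point.

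In this paper we compare the given distribution with the product of its margins over the blocks. We compute the parameters of this product, and find that each of the three conditions says that the two distributions coincide. Comparison with an independent version of a random vector is a classical device, familiar from characteristic functions and cumulants. Our contribution is to observe that here it replaces all the steps just listed, and requires only that the parameterization be invertible. Other related arguments are discussed in \S~\ref{sec:disc}.

\section{Preliminaries}

\subsection{Three parameters of a binary vector}\label{sec:par}

Let $X_V=(X_v)_{v\in V}$ be a finite vector of variables with values in $\{0,1\}$. Its probability parameter $\pi$ has entries $\pi_D=\pr(X_D=1_D,\,X_{V\setminus D}=0_{V\setminus D})$, for $D\subseteq V$. As in \citet{rll}, these are taken to be strictly positive. The mean parameter $\mu$ and the log-mean linear parameter $\gamma$ have entries
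\[
\mu_D=\pr(X_D=1_D),\qquad
\gamma_D=\sum_{E\subseteq D}(-1)^{|D\setminus E|}\log\mu_E
\qquad(D\subseteq V),
\]
with $\mu_\emptyset=1$, so that $\gamma_\emptyset=0$. Both $\mu_D$ and $\gamma_D$ depend only on the distribution of $X_D$. The corresponding parameters of a subvector $X_U$ are therefore $(\mu_D)_{D\subseteq U}$ and $(\gamma_D)_{D\subseteq U}$.

In matrix notation, $\mu=Z\pi$ and $\gamma=M^\T\log\mu$, where $Z_{D,H}=1(D\subseteq H)$, $M_{D,H}=(-1)^{|H\setminus D|}1(D\subseteq H)$ and $1(\cdot)$ is the indicator function. The binomial theorem gives
$(ZM)_{D,H}=\sum_{E:\,D\subseteq E\subseteq H}(-1)^{|H\setminus E|}=1(D=H)$,
which is M\"obius inversion \citep[Appendix~A]{lau}. Consequently, \emph{each of $\pi$, $\mu$ and $\gamma$ determines the other two}, and $\gamma$ is the \emph{unique} solution of
\begin{equation}\label{eq:exp}
\log\mu_D=\sum_{E\subseteq D}\gamma_E\qquad(D\subseteq V).
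\end{equation}

\subsection{Bidirected graphs}

Let $\G$ be a graph with node set $V$, whose edges are drawn as bidirected. The components of a set $D\subseteq V$ are the node sets of the connected components of the subgraph induced by $D$, and $D$ is disconnected when it has at least two of them. Following \citet{rll}, the model $B(\G)$ consists of the distributions under which $X_{C_1},\dots,X_{C_r}$ are mutually independent whenever $C_1,\dots,C_r$ are the components of a disconnected set. This requirement is called the connected set Markov property.

\section{Decoupled distributions}\label{sec:dec}

Fix pairwise disjoint, nonempty subsets $A_1,\dots,A_r$ of $V$, with $r\ge2$. We call them blocks, and write $U$ for their union. A subset of $U$ is \emph{mixed} if it meets at least two blocks.

\begin{definition}
The decoupling of $X_U$ is a binary vector $X^*_U$ whose subvectors $X^*_{A_1},\dots,X^*_{A_r}$ are mutually independent, with each $X^*_{A_i}$ distributed as $X_{A_i}$.
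\end{definition}

The probability table of $X^*_U$ is a product of marginal tables, so it is strictly positive. Denote by $\mu^*$ and $\gamma^*$ its mean and log-mean linear parameters. The next result holds whatever the dependence between the blocks of $X_U$.

\begin{proposition}\label{prop}
For every $D\subseteq U$,
\[
\mu^*_D=\prod_{i=1}^r\mu_{D\cap A_i},\qquad
\gamma^*_D=\gamma_D\,1(D\text{ is not mixed}).
\]
\end{proposition}

\begin{proof}
The first formula follows from the definition of $X^*_U$. Taking logarithms and applying (\ref{eq:exp}) to each factor gives
\begin{equation}\label{eq:key}
\log\mu^*_D=\sum_{i=1}^r\;\sum_{E\subseteq D\cap A_i}\gamma_E
=\sum_{E\subseteq D}\gamma_E\,1(E\text{ is not mixed})\qquad(D\subseteq U),
\end{equation}
because $\gamma_\emptyset=0$ and a nonempty set that is not mixed lies in exactly one block. This is the system (\ref{eq:exp}) for $X^*_U$, whose only solution is $\gamma^*$.
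\end{proof}

\section{Decoupling and marginal independence}

The blocks are independent precisely when decoupling leaves the distribution unchanged. Writing this in each of the three parameterizations gives the main theorem, which is proved in Appendix~\ref{app}.

\begin{theorem}[\citealp{rll}]\label{thm1}
Let $A_1,\dots,A_r$, with $r\ge2$, be pairwise disjoint, nonempty subsets of $V$ with union $U$. The following statements are equivalent:
\begin{itemize}
\item[(i)] $X_{A_1},\dots,X_{A_r}$ are mutually independent;
\item[(ii)] $\mu_D=\prod_{i=1}^r\mu_{D\cap A_i}$ for every $D\subseteq U$;
\item[(iii)] $\gamma_D=0$ for every mixed $D\subseteq U$.
\end{itemize}
\end{theorem}

With two blocks $A$ and $B$, the subsets of $U$ are the sets $A'\cup B'$ with $A'\subseteq A$ and $B'\subseteq B$, and such a set is mixed exactly when $A'$ and $B'$ are both nonempty. This case is thus Theorem~1 of \citet{rll}. The equivalence of (i) and (iii) for general $r$ is their Corollary~1, and singleton blocks give their Corollary~2.

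Taking as blocks the components of a disconnected set gives their Theorem~2, which is also proved in Appendix~\ref{app}.

\begin{theorem}[\citealp{rll}]\label{thm2}
The model $B(\G)$ consists exactly of the distributions with $\gamma_D=0$ for all disconnected sets $D$ of $\G$.
\end{theorem}

For example, in the chain $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$, decoupling $\{1,2\}$ from $\{4\}$ deletes $\gamma_{\{1,4\}}$, $\gamma_{\{2,4\}}$ and $\gamma_{\{1,2,4\}}$. Decoupling $\{1\}$ from $\{3,4\}$ deletes $\gamma_{\{1,3\}}$, $\gamma_{\{1,4\}}$ and $\gamma_{\{1,3,4\}}$. A distribution lies in the model when these five interactions are zero already.

\section{Application}

Since Proposition~\ref{prop} assumes no independence, it can be applied to an empirical distribution. Consider a multinomial sample of $X_U$ with positive cell counts. Under mutual independence of the blocks, the likelihood is a product of one multinomial likelihood for each block, so it is maximized by the decoupling of the empirical distribution. Hence the maximum likelihood estimate of $(\gamma_D)_{D\subseteq U}$ is the saturated estimate with its mixed entries replaced by zeros.

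\section{Discussion}\label{sec:disc}

The shortest earlier route known to us combines results from two fields. The equivalence of (i) and (ii) can be proved by expanding arbitrary functions of the blocks into monomials; see \citet[Lemma~1.1 and equation~(5)]{zwi}. The passage between $\mu$ and $\gamma$ is a statement about the set function $\log\mu$, of a kind known in cooperative game theory. There, a game is additive over the components of a graph exactly when its Harsanyi dividends vanish on disconnected coalitions; see \citet{owen} and, for a statement of the equivalence, \citet[Proposition~2.1]{sc}. The same vanishing appears in the cluster expansion of \citet{kp}. The regrouping in (\ref{eq:key}) belongs to this circle of ideas, and we do not claim it as a new fact about set functions.

That route still has two equivalences to establish, by two different arguments. The saving here comes from recognizing the right-hand side of (ii) as the mean parameter of an actual distribution. Recovering independence from (ii), and recovering (ii) from (iii), then both follow from the invertibility that makes $\mu$ and $\gamma$ parameters in the first place. The only calculation left is (\ref{eq:key}). The step from Theorem~\ref{thm1} to Theorem~\ref{thm2} was already short, and we take it from \citet{lmb} and \citet{rll}. Expository accounts of these parameterizations are given by \citet{rov17} and \citet{lrr}; we have not been able to consult their proofs, and the comparison above does not cover them.

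Finally, positivity was used only to take logarithms. The proof of Theorem~\ref{thm1} therefore applies whenever $\pr(X_U=1_U)>0$. As noted by \citet{rov13}, this is exactly the condition for $\gamma_U$ to be defined.

\appendix
\section{Proofs of the theorems}\label{app}

\subsection*{Proof of Theorem~\ref{thm1}}

Statement (i) says that $X_U$ and $X^*_U$ have the same probability parameter. By Proposition~\ref{prop}, (ii) says that they have the same mean parameter, and (iii) says that they have the same log-mean linear parameter. By \S~\ref{sec:par}, each of these parameters determines the other two.\hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm2}}

Let $D$ be disconnected, and take its components as blocks. If the distribution belongs to $B(\G)$, the blocks are mutually independent. Since $D$ itself is mixed, Theorem~\ref{thm1} gives $\gamma_D=0$.

Conversely, suppose that $\gamma$ vanishes on all disconnected sets. No edge joins two components of $D$, so every mixed subset of $D$ is disconnected. Thus (iii) holds, and the blocks are mutually independent by Theorem~\ref{thm1}.\hfill$\Box$

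\medskip
The same proof covers the other usual form of the connected set Markov property \citep{dr}. This requires $X_C\ci X_{R(C)}$ for every nonempty connected set $C$, where $R(C)$ consists of the nodes neither in $C$ nor adjacent to it. The requirement is void if $R(C)=\emptyset$; otherwise take $C$ and $R(C)$ as blocks. Every mixed set is then disconnected, and every disconnected set is a mixed subset of $C\cup R(C)$ when $C$ is one of its components.

\end{document}
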